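\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\xb}{\bar x}
\newcommand{\dd}{\,\mathrm{d}}

\title[Testing commutativity with finitely many loops]{A note on testing commutativity with finitely many control loops}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The well-posedness theory of impulsive control systems rests on a global commutativity hypothesis: every closed control must produce a closed trajectory from every initial state. We show that, for $m\geq 2$ vector fields of class $C^1$ with linear growth, it is enough to check this on a finite list of controls, which depends neither on the fields nor on the dimension of the state space. The least length of such a list lies between $\binom m2+1$ and $\binom m2+2(m-1)$, and it equals $\binom m2+1$ when $m\geq 360$. For every $m$ we also determine which finite lists of coordinate rectangles suffice. In particular, two flows commute as soon as they commute at three suitable pairs of times. Consequences are drawn for the uniqueness of limit solutions on one-dimensional control sets.
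\end{abstract}

\maketitle

\section{Introduction}\label{SecIntro}

Consider the impulsive Cauchy problem
\begin{align}
\label{E}\tag{E}&\dot x = f(t,x,u,v)+\sum_{\alpha=1}^m g_\alpha(x)\dot u_\alpha,\qquad t\in[a,b],\\
\label{IC}\tag{IC}&x(a)=\xb .
\end{align}
Aronna and Rampazzo \cite{AR14} studied its \emph{limit solutions}, which are defined at every time even when the input $u$ is merely integrable. Their results, like the earlier ones in \cite{BR91}, require the fields $g_\alpha$ to commute. In \cite{AR14} this requirement is put in input--output form and called the \emph{global commutativity hypothesis}: when the drift is switched off, every loop $u$ has to bring every initial state back to itself.

In this form the hypothesis can be checked by running the system, with no knowledge of the fields or of their derivatives. However, it involves all loops. This note is concerned with the following question.
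\begin{quote}
\emph{Is there a finite list of loops, the same for all systems, on which it suffices to check global commutativity? If so, how short can the list be?}
\end{quote}
The usual argument recovers a Lie bracket from a sequence of shrinking loops, and so it gives no finite list. Choosing the loops very small does not help, because the fields may be very large.

We prove that finite lists exist. There are $\binom m2$ brackets to be annihilated, but $\binom m2$ loops are never enough. On the other hand, $\binom m2+2(m-1)$ loops are always enough, and for $m\geq360$ the exact minimum is $\binom m2+1$. If only coordinate rectangles are allowed, the minimum is $3\binom m2$ for every $m$, and we give a necessary and sufficient arithmetic condition on the sides. The exact minimum over all loops remains undetermined for $2\leq m<360$.

The equivalence between vanishing brackets and commuting flows has been investigated for nonsmooth fields in \cite{RS07} and \cite{CT22}, where the flows are compared at all (small) times. Limit solutions of noncommutative systems are treated in \cite{AR15} and \cite{MS17}. To our knowledge, the question above has not been considered for general vector fields. The closest results concern two special classes of systems.

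The first class consists of the fields $g_\alpha=\partial/\partial x_\alpha+c_\alpha(x_1,x_2)\,\partial/\partial x_3$, $\alpha=1,2$. Here a simple loop brings every state back exactly when the curl of $(c_1,c_2)$ has zero integral over all translates of the enclosed region. The question thus becomes a Pompeiu problem (see \cite{BST73}), and the \emph{three squares theorem} of Berenstein and Taylor \cite{BT77} says that three squares with pairwise incommensurable sides suffice. This is a statement about linear convolution equations. For general systems the return maps of different loops do not commute, and we shall see that the Berenstein--Taylor condition is no longer sufficient. The second class is that of linear fields. Wermuth \cite{We97} proved that $e^Xe^Y=e^Ye^X$ implies $XY=YX$ for bounded operators with $2\pi i$-congruence-free spectra, so that one square suffices when the spectra are known not to resonate with it. For arbitrary complex matrices, de Seguins Pazzis \cite{SP13} obtained commutativity from the identities $e^{kX+lY}=e^{kX}e^{lY}$, $k,l\in\Z$, that is, from an infinite list of triangles.

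The results are stated in Section \ref{SecTests}, which ends with their application to limit solutions. Section \ref{SecProofs} contains the proofs.

\medskip
\noindent\textbf{Notation and assumptions.}
We fix $m\geq2$, write $\mathbf e_1,\dots,\mathbf e_m$ for the canonical basis of $\R^m$, and set
\[
D:=\binom m2 .
\]
Two nonzero real numbers are \emph{commensurable} if their ratio is rational. A \emph{loop} is a Lipschitz map $u:[0,1]\to\R^m$ with $u(0)=u(1)$. Its \emph{area} is the vector
\[
A(u):=\Big(\int_0^1u_\alpha\dot u_\beta\dd t\Big)_{\alpha<\beta}\in\R^D ,
\]
which is invariant under translations and additive under concatenation. For $\alpha\ne\beta$ and $s,t>0$, the \emph{coordinate rectangle} $R_{\alpha\beta}(s,t)$ is the polygonal loop with consecutive vertices $0$, $s\mathbf e_\alpha$, $s\mathbf e_\alpha+t\mathbf e_\beta$, $t\mathbf e_\beta$, $0$. The set of everywhere defined integrable maps from $[a,b]$ to $U$ is denoted by $\cL^1([a,b];U)$.

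We use the regularity and growth conditions of \cite{AR14}. Item (ii) is needed only for the application to limit solutions.

\medskip
\noindent\textbf{Hypothesis H:}
\begin{itemize}
\item[(i)] The fields $g_1,\dots,g_m$ belong to $C^1(\R^n;\R^n)$, and $|g_\alpha(x)|\leq c\,(1+|x|)$ for some constant $c$.
\item[(ii)] The control sets $U\subset\R^m$ and $V\subset\R^{m'}$ are compact. The drift $f$ is measurable in $t$ and continuous in $(x,u,v)$. It is locally Lipschitz and has at most linear growth in $(x,u)$, uniformly in $(t,v)$.
\end{itemize}

Given a loop $u$, let $h_u(\xb)$ be the value at time $1$ of the solution of
\begin{equation}\label{driftless}
\dot x=\sum_{\alpha=1}^mg_\alpha(x)\dot u_\alpha,\qquad x(0)=\xb .
\end{equation}
We say that $u$ \emph{closes} if $h_u(\xb)=\xb$ for every $\xb\in\R^n$. Global commutativity means that every loop closes. Under H(i) it is equivalent to the commutation of the flows of $g_1,\dots,g_m$, and also to the vanishing of their Lie brackets (see \cite[Remark 1.1]{AR14}). We then say that the fields \emph{commute}.

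\section{Finite tests of commutativity}\label{SecTests}

\begin{definition}[Test]
A finite family of loops in $\R^m$ is a \emph{test} if the following holds for every $n$ and all fields $g_1,\dots,g_m$ on $\R^n$ satisfying H(i): whenever all loops of the family close, the fields commute. We let $N(m)$ denote the least cardinality of a test.
\end{definition}

We begin with the tests made of rectangles.

\begin{theorem}[Rectangles]\label{ThRect}
Let $m=2$. A finite family $\{R_{12}(s_j,t_j)\}_{j\in J}$ is a test if and only if both of the following conditions hold:
\begin{itemize}
\item[(a)] $J$ is not the union of two (possibly empty) sets $J_1,J_2$ such that the $s_j$, $j\in J_1$, are pairwise commensurable and the $t_j$, $j\in J_2$, are pairwise commensurable;
\item[(b)] two of the areas $s_jt_j$ are incommensurable.
\end{itemize}
For arbitrary $m\geq 2$, a finite family of rectangles $R_{\alpha\beta}(s,t)$, $\alpha<\beta$, is a test if and only if, for each pair $\alpha<\beta$, its members with these indices satisfy {\rm (a)} and {\rm (b)}. The least cardinality of such a test is $3\binom m2$.
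\end{theorem}

\begin{example}\label{ExSquares}
The squares with sides $1$, $\sqrt2$, $1+\sqrt2$ form a test. In other words, if $\exp(tg_1)$ commutes with $\exp(tg_2)$ for these three values of $t$, then $g_1$ and $g_2$ commute. The sides $1$, $\sqrt2$, $\sqrt3$ are also pairwise incommensurable, as the three squares theorem requires. But the corresponding areas are integers, and these squares do not form a test.
\end{example}

Loops that involve many directions at once are more efficient than rectangles.

\begin{theorem}[Bounds for every $m$]\label{ThBounds}
For every $m\geq2$,
\[
\binom m2+1\ \leq\ N(m)\ \leq\ \binom m2+2(m-1).
\]
\end{theorem}

For large $m$ the lower bound is attained.

\begin{theorem}[Exact number of loops]\label{ThExact}
If $m\geq360$, then $N(m)=\binom m2+1$.
\end{theorem}

\begin{remark}
The tests that we construct consist of polygons with sides parallel to the axes, and the proofs that they are tests use no differentiation. They apply to any $m$ continuous one-parameter subgroups of a Hausdorff topological group, for example to continuous flows on a manifold or to strongly continuous unitary groups. All the counterexamples, on the contrary, are real-analytic fields. Notice also that a dilate of a test is a test, as one sees by multiplying the fields by a constant.
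\end{remark}

We turn to limit solutions, whose definition we recall from \cite{AR14}.

\begin{definition}[Limit solution]
Let $u\in\cL^1([a,b];U)$ and $v\in L^1([a,b];V)$. A map $x\in\cL^1([a,b];\R^n)$ is a \emph{limit solution} of \eqref{E}-\eqref{IC} if for each $\tau\in[a,b]$ there are absolutely continuous controls $u_k:[a,b]\to U$ whose Carath\'eodory solutions $x_k$, with the same $\xb$ and $v$, satisfy\footnote{The first term is not displayed in \cite[Definition 2.1]{AR14}, but it is included in the proofs given there. Without it, uniqueness fails already for $\dot x=\dot u$.}
\[
|u_k(a)-u(a)|+|(x_k,u_k)(\tau)-(x,u)(\tau)|+\|(x_k,u_k)-(x,u)\|_1\to0 .
\]
\end{definition}

The approximating controls stay in $U$, so on a thin control set one may hope for uniqueness without commutativity.

\begin{theorem}[Uniqueness of limit solutions]\label{ThLimit}
The following assertions hold.
\begin{itemize}
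\item[(i)] Assume Hypothesis {\rm H}, fix $v$, and let $U$ contain a translate of each loop of some test. If \eqref{E}-\eqref{IC} has at most one limit solution for every $\xb$ and every constant $u$ in $U$, then $g_1,\dots,g_m$ commute.
\item[(ii)] Let $U$ be a connected union of finitely many segments, with first Betti number at most $\binom m2$. There are noncommuting real-analytic fields on $\R^{m+2}$, satisfying {\rm H(i)}, for which \eqref{E}-\eqref{IC} with $f=0$ has exactly one limit solution for every $\xb$ and every $u\in\cL^1([a,b];U)$.
\end{itemize}
\end{theorem}

For instance, commutativity is already necessary for uniqueness when $U\subset\R^2$ is a chain of three square contours with sides $1$, $\sqrt2$, $1+\sqrt2$. It is not necessary, for driftless systems, when $U$ is the contour of a single simple polygon.

\section{Proofs of the results of Section \ref{SecTests}}\label{SecProofs}

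The main obstruction is a variant of the classical Heisenberg system, in which the vertical variable is an angle. The weight $\rho$ below serves only to obtain linear growth.

\begin{lemma}\label{LemRot}
Let $\omega\in\R^D\setminus\{0\}$ and $\rho(w):=\sqrt{1+|w|^2}$. On $\R^m\times\C$ consider the fields
\begin{equation}\label{rotfields}
g_\beta(z,w):=\Big(\rho(w)\,\mathbf e_\beta,\ \frac{iw}{\rho(w)}\sum_{\alpha<\beta}\omega_{\alpha\beta}z_\alpha\Big),\qquad\beta=1,\dots,m .
\end{equation}
They are real-analytic, satisfy {\rm H(i)}, and do not commute. A loop $u$ closes if and only if $\omega\cdot A(u)\in2\pi\Z$. Given at most $D$ loops, one can choose $\omega\neq0$ so that all of them close.
\end{lemma}

\begin{proof}
Analyticity is clear, and linear growth follows from $|w|\leq\rho(w)\leq 1+|w|$. Along a solution of \eqref{driftless} starting at $(\bar z,\bar w)$, the modulus of $w$ is constant. Setting $\bar\rho:=\rho(\bar w)$, we find
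\begin{equation}\label{rotsol}
\begin{split}
z(t)&=\bar z+\bar\rho\,\big(u(t)-u(0)\big),\\
w(t)&=\bar w\,\exp\Big(i\sum_{\alpha<\beta}\omega_{\alpha\beta}\int_0^t\Big(\frac{\bar z_\alpha}{\bar\rho}-u_\alpha(0)+u_\alpha\Big)\dot u_\beta\dd\sigma\Big).
\end{split}
\end{equation}
For a loop this gives $h_u(\bar z,\bar w)=(\bar z,e^{i\omega\cdot A(u)}\bar w)$. In particular, a small rectangle in a plane with $\omega_{\alpha\beta}\neq0$ does not close.

Now take at most $D$ loops. If their areas do not span $\R^D$, choose $\omega\ne0$ orthogonal to them. Otherwise the areas form a basis, and we choose $\omega$ so that its scalar product with each of them is $2\pi$.
\end{proof}

The positive results are proved in a group-theoretic setting. A \emph{marked group} is a Hausdorff topological group $G$ with continuous homomorphisms $\gamma_1,\dots,\gamma_m:\R\to G$ whose images generate $G$. Centralizers in $G$ are closed. In particular the center $Z(G)$ is closed, and $G/Z(G)$ is again a marked group. In this section $[x,y]:=xyx^{-1}y^{-1}$ denotes the group commutator.

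A formal word $\gamma_{\alpha_1}(t_1)\cdots\gamma_{\alpha_r}(t_r)$ describes the polygonal path that starts at the origin and makes the displacements $t_1\mathbf e_{\alpha_1},\dots,t_r\mathbf e_{\alpha_r}$, in this order. If the path is a loop we call the word a \emph{relation}, and we identify the two. Thus $R_{\alpha\beta}(s,t)=[\gamma_\alpha(s),\gamma_\beta(t)]$. A relation \emph{holds} in $G$ if its value is the identity. A finite family of relations is a \emph{group test} if every marked group in which they all hold is abelian.

\emph{Every group test is a test.} Indeed, the homeomorphisms of $\R^n$, composed from left to right, form a Hausdorff topological group in the compact-open topology \cite{Ar46}. Under H(i) the flows $\gamma_\alpha(t):=\exp(tg_\alpha)$ generate a marked subgroup, in which the value of a relation $u$ is $h_u$.

We say that a subset of $\R^k$ is \emph{total} if the additive subgroup it generates is dense. If $\varphi:\R^k\to G$ is a continuous homomorphism, an element that commutes with the image of a total set commutes with $\varphi(\R^k)$. By Kronecker's theorem, if $p_1,\dots,p_k$ is a basis and $1,\theta_1,\dots,\theta_k$ are linearly independent over $\Q$, then
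\begin{equation}\label{Kron}
\{p_1,\ \dots,\ p_k,\ \theta_1p_1+\dots+\theta_kp_k\}\quad\text{is total.}
\end{equation}
Hence almost every $(k+1)$-tuple of vectors of $\R^k$ is total, and two incommensurable numbers form a total subset of $\R$.

We shall also use the following fact. If $B$ is a continuous bi-additive map from $\R^k\times\R$ to a Hausdorff abelian group, then
\begin{equation}\label{biadd}
B(p,t)=B(tp,1).
\end{equation}
For integers $\lambda$ and $\mu\geq1$ one has $B(p,\lambda/\mu)=B(p/\mu,\lambda)=B(\lambda p/\mu,1)$, and \eqref{biadd} follows by continuity.

The next lemma is the main step for Theorems \ref{ThRect} and \ref{ThBounds}.

\begin{lemma}\label{LemKey}
Let $\varphi:\R^k\to G$ and $\psi:\R\to G$ be continuous homomorphisms into a Hausdorff topological group, with $k\geq1$, and set
\[
\Sigma:=\{(p,t)\in\R^k\times\R:\ [\varphi(p),\psi(t)]=1\}.
\]
Assume that:
\begin{itemize}
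\item[(i)] $\Sigma$ contains pairs $(p_1,t_1),\dots,(p_r,t_r)$, $r\geq3$, such that the $t_i$ are nonzero and pairwise incommensurable, and any $r-1$ of the $p_i$ form a total set;
\item[(ii)] the set $\{tp:(p,t)\in\Sigma\}$ is total.
\end{itemize}
Then $\Sigma=\R^k\times\R$.
\end{lemma}

\begin{proof}
Let $T_t$ denote conjugation by $\psi(t)$, and set $x_i:=\varphi(p_i)$. Let $M_i$ be the closed subgroup generated by $\{T_tx_i:t\in\R\}$, and let $M$ be the closed subgroup generated by all the elements $T_t\varphi(p)$. These groups are invariant under every $T_t$, and $T_{t_i}$ is the identity on $M_i$.

\emph{Step 1: $M$ is abelian.} Let $i\neq j$ and $t=\lambda t_i+\mu t_j$, with $\lambda,\mu\in\Z$. Then
\[
T_tx_i=T_{\mu t_j}x_i,\qquad x_j=T_{\mu t_j}x_j .
\]
Since $x_i$ and $x_j$ commute, so do $T_tx_i$ and $x_j$. These values of $t$ are dense, hence the same is true for all $t\in\R$. Applying an arbitrary $T_{t'}$, we conclude that $M_i$ centralizes $M_j$.

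Fix $i$. The closed subgroup generated by the $M_j$, $j\neq i$, is invariant under every $T_t$, and by (i) it contains $\varphi(\R^k)$. So it is $M$, and $M_i$ is central in $M$. As this holds for every $i$, the group $M$ is abelian.

\emph{Step 2: $\psi$ acts unipotently on $M$.} Write $M$ additively and set $\Delta_t:=T_t-1$. These are commuting endomorphisms of $M$. Define increasing, closed, invariant subgroups by
\[
F_0:=\{0\},\qquad F_{l+1}:=\{x\in M:\ \Delta_tx\in F_l\ \text{ for all }t\in\R\}.
\]
For $x\in M_i$ and $j\neq i$ we have
\begin{equation}\label{peel}
\Delta_{t_j}x\in F_l\quad\Longrightarrow\quad x\in F_{l+1}.
\end{equation}
Indeed, the set $\{t:\Delta_tx\in F_l\}$ is the stabilizer of the coset $x+F_l$. It is therefore a closed subgroup of $\R$, and it contains $t_i$ and $t_j$.

The endomorphism $\prod_{j\neq i}\Delta_{t_j}$ vanishes on every $M_j$ with $j\neq i$, hence on $M$, and in particular on $M_i$. Removing its $r-1$ factors one at a time by means of \eqref{peel}, we get $M_i\subset F_{r-1}$. Thus $M=F_{r-1}$.

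\emph{Step 3: the action is trivial.} Suppose that $M=F_{l+2}$ for some $l\geq0$. Since $\Delta_{t+t'}=\Delta_t+\Delta_{t'}+\Delta_t\Delta_{t'}$ and $\Delta_t\Delta_{t'}M\subset F_l$, the continuous map
\[
B(p,t):=\Delta_t\varphi(p)+F_l\ \in\ M/F_l
\]
is bi-additive. It vanishes on $\Sigma$. By \eqref{biadd} and (ii), the homomorphism $B(\cdot,1)$ vanishes on a total set, and so $B\equiv0$. This means that $\varphi(\R^k)\subset F_{l+1}$, whence $M=F_{l+1}$. By descending induction $M=F_1$, which is the assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThRect}]
Let first $m=2$. If (a) fails, there are $\xi,\eta>0$ such that $\xi s_j\in2\pi\Z$ for $j\in J_1$ and $\eta t_j\in2\pi\Z$ for $j\in J_2$. The fields $g_1(w)=i\xi w$ and $g_2(w)=i\eta(w-1)$ on $\C$ generate rotations about different points, so they do not commute. For each $j$, one of the maps $\exp(s_jg_1)$, $\exp(t_jg_2)$ is the identity, and all the rectangles close. If (b) fails, there is $\omega\neq0$ with $\omega s_jt_j\in2\pi\Z$ for all $j$, and Lemma \ref{LemRot} applies. Both conditions are therefore necessary.

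Conversely, assume (a) and (b), and let the rectangles hold in a marked group. Form a bipartite graph whose left vertices are the commensurability classes of the $s_j$ and whose right vertices are those of the $t_j$. For each $j$, join the class of $s_j$ to the class of $t_j$. Condition (a) says that the edges cannot be covered by at most one left vertex together with at most one right vertex.

If the graph has three disjoint edges, then condition (i) of Lemma \ref{LemKey} holds with $k=1$, $r=3$, $\varphi=\gamma_1$ and $\psi=\gamma_2$. Condition (ii) follows from (b). Hence $\gamma_1$ and $\gamma_2$ commute.

Otherwise, by K\H{o}nig's theorem on bipartite matchings, at most two vertices cover all edges. By (a), these are two distinct vertices on the same side, say the left one. Each of them has at least two neighbors, for if it had only one we could replace it by that neighbor and contradict (a). So each of the two classes contains numbers $s_j,s_{j'}$ for which $t_j,t_{j'}$ are incommensurable. If $s>0$ is a common integer multiple of $s_j$ and $s_{j'}$, then $\gamma_1(s)$ commutes with $\gamma_2(t_j)$ and $\gamma_2(t_{j'})$, hence with $\gamma_2(\R)$. The two classes provide two incommensurable such numbers $s$. Again $\gamma_1$ and $\gamma_2$ commute.

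For arbitrary $m$, sufficiency follows by treating each pair of indices separately. For necessity, take a counterexample $g_\alpha,g_\beta$ for one pair and let all other fields vanish; the rectangles in the remaining planes then close trivially. Finally, (a) requires at least three rectangles in each plane, and the first three squares of Example \ref{ExSquares} satisfy (a) and (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThBounds}]
The lower bound is contained in Lemma \ref{LemRot}.

For the upper bound, let $1\leq k\leq m-1$. For $p=(p^1,\dots,p^k)\in\R^k$ consider the word $\varphi_k(p):=\gamma_1(p^1)\cdots\gamma_k(p^k)$. Fix pairwise incommensurable $t_1,\dots,t_{k+2}>0$. By \eqref{Kron}, almost every choice of $p_1,\dots,p_{k+2}\in\R^k$ has the following two properties: any $k+1$ of the $p_i$ form a total set, and the $t_ip_i$ form a total set. Make such a choice and take the $k+2$ relations
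\[
[\varphi_k(p_i),\gamma_{k+1}(t_i)],\qquad i=1,\dots,k+2 .
\]
Suppose they hold in a marked group in which $\gamma_1,\dots,\gamma_k$ commute. Then $\varphi_k$ is a homomorphism, and by Lemma \ref{LemKey} it commutes with $\gamma_{k+1}$. By induction on $k$, these relations together form a group test. Their number is $\sum_{k=1}^{m-1}(k+2)=D+2(m-1)$.
\end{proof}

For Theorem \ref{ThExact} we need two more lemmas.

\begin{lemma}\label{LemArea}
Let $G$ be a marked group such that $G/Z(G)$ is abelian. If the areas of the relations that hold in $G$ form a total subset of $\R^D$, then $G$ is abelian.
\end{lemma}

\begin{proof}
Commutators are central, so the commutator map is a homomorphism in each variable. By \eqref{biadd}, for $\alpha<\beta$ there is a continuous homomorphism $\kappa_{\alpha\beta}:\R\to Z(G)$ with $[\gamma_\alpha(s),\gamma_\beta(t)]=\kappa_{\alpha\beta}(st)$. Equivalently,
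\[
\gamma_\beta(t)\gamma_\alpha(s)=\kappa_{\alpha\beta}(-st)\,\gamma_\alpha(s)\gamma_\beta(t).
\]
Use this rule to sort the letters of a relation $u$ by increasing index. The sorted word has value $1$, because $u$ is a loop. The sum of the products $st$, over all pairs in which a letter $\gamma_\beta(t)$ precedes a letter $\gamma_\alpha(s)$, equals $\int_0^1u_\beta\dot u_\alpha=-A_{\alpha\beta}(u)$. Hence the value of $u$ is $\kappa(A(u))$, where
\[
\kappa:\R^D\to Z(G),\qquad\kappa(A):=\prod_{\alpha<\beta}\kappa_{\alpha\beta}(A_{\alpha\beta}).
\]
The kernel of $\kappa$ is a closed subgroup containing a total set. So $\kappa$ is trivial, and the $\gamma_\alpha$ commute.
\end{proof}

Let us call a set $I\subset\{1,\dots,m\}$ \emph{abelian} in $G$ if the $\gamma_\alpha$, $\alpha\in I$, commute with each other.

\begin{lemma}\label{LemMerge}
Let $I,J\subset\{1,\dots,m\}$ be disjoint and nonempty, and let $\lambda,\mu>0$. There are $|I|+|J|+1$ relations with the following property. If they hold in a marked group in which $I$ and $J$ are abelian, and in which $R_{\alpha\beta}(\lambda,\mu)$ holds for all $\alpha\in I$ and $\beta\in J$, then $I\cup J$ is abelian.
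\end{lemma}

\begin{proof}
Let $1,\theta_1,\dots,\theta_m$ be linearly independent over $\Q$. Consider the words $y_I:=\prod_{\alpha\in I}\gamma_\alpha(\lambda\theta_\alpha)$ and $y_J:=\prod_{\beta\in J}\gamma_\beta(\mu\theta_\beta)$, and the relations
\[
[\gamma_\alpha(\lambda),y_J]\quad(\alpha\in I),\qquad[y_I,\gamma_\beta(\mu)]\quad(\beta\in J),\qquad[y_I,y_J].
\]
Under the assumptions, each of the elements $\gamma_\alpha(\lambda)$, $y_I$ commutes with each of the elements $\gamma_\beta(\mu)$, $y_J$. By \eqref{Kron}, these two families are the images of total sets under the homomorphisms $\R^I\to G$ and $\R^J\to G$ defined by the $\gamma_\alpha$. Hence the two homomorphisms commute.
\end{proof}

The plan is now to build a group test with $D+O(m\log m)$ relations, and then to absorb the surplus into the center. The central elements come from the mechanism underlying central products, familiar from the higher Heisenberg groups (see \cite{OS99}, \cite{Yo13}): an element that can be written in several ways commutes with whatever commutes with one of its expressions.

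\begin{proof}[Proof of Theorem \ref{ThExact}]
By Theorem \ref{ThBounds}, it suffices to construct a group test with $D+1$ relations. Set $s:=\lfloor m/4\rfloor\geq90$, and partition $\{1,\dots,m\}$ into four sets $P_i$, $i\in\Z/4\Z$, each with $s$ or $s+1$ elements. Let $\cB$ consist of the following $D$ rectangles, one in each coordinate plane:
\[
\begin{array}{ll}
R_{\alpha\beta}(1,1),&\text{if }\alpha<\beta,\ \alpha\in P_i,\ \beta\in P_i\cup P_{i+2};\\[3pt]
R_{\alpha\beta}(\sqrt2,1),&\text{if }\alpha\in P_i,\ \beta\in P_{i+1}.
\end{array}
\]
Their areas form a basis of $\R^D$.

\emph{Step 1: there are relations $E_1,\dots,E_\nu$, with $\nu\leq\binom s2$, that form a group test together with $\cB$.}

Consider marked groups in which $\cB$ holds. We claim that a nonempty set $I\subset P_i$ with $|I|\leq2^l$ can be forced to be abelian by at most $(l+1)|I|-1$ further relations. None is needed if $|I|=1$. Otherwise, split $I$ into two nonempty parts with at most $2^{l-1}$ elements each. By induction on $l$ and Lemma \ref{LemMerge}, the number of relations needed is at most $(l|I|-2)+(|I|+1)$, as claimed.

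Let $d$ be the integer such that $2^{d-1}\leq s<2^d$. Then $(d+1)m-4$ relations suffice to make the four sets $P_i$ abelian. Next apply Lemma \ref{LemMerge} to each of the six pairs of these sets. This takes $3m+6$ more relations and makes the group abelian. Therefore
\[
\nu\leq(d+4)m+2\leq(d+4)(4s+3)+2 .
\]
Since $s\geq90$, we have $d\geq7$. If $d=7$, the right-hand side is $44s+35$, which is at most $s(s-1)/2$ for $s\geq90$. If $d\geq8$, it is at most $5(d+4)s$, and $10(d+4)\leq2^{d-1}-1\leq s-1$. In both cases $\nu\leq\binom s2$.

\emph{Step 2: a family of $D+1$ relations.}

For each $i\in\Z/4\Z$, choose $\nu$ distinct squares $S_{i,1},\dots,S_{i,\nu}\in\cB$ having both indices in $P_i$. This is possible by Step 1. Let $\cB_0$ be the family obtained from $\cB$ by removing these $4\nu$ squares. For a positive integer $q$, consider the relations
\begin{align}
&R,&&R\in\cB_0,\label{fam1}\\
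&S_{i,j}\,S_{0,j}^{-1},&&i=1,2,3,\quad j=1,\dots,\nu,\label{fam2}\\
&E_j\,S_{0,j}^{\,q},&&j=1,\dots,\nu.\label{fam3}
\end{align}
There are $(D-4\nu)+3\nu+\nu=D$ of them.

The areas of \eqref{fam1} and \eqref{fam2}, together with $A(S_{0,1}),\dots,A(S_{0,\nu})$, form a basis of $\R^D$. Let $L_{jk}$ be the coefficient of $A(S_{0,k})$ in the expansion of $A(E_j)$ in this basis. Fix $q$ so that $-q$ is not an eigenvalue of the matrix $(L_{jk})$. Then the areas of \eqref{fam1}--\eqref{fam3} form a basis of $\R^D$.

Every vector of $\R^D$ is the area of a product of coordinate rectangles. By \eqref{Kron}, we can thus add one more relation so that the $D+1$ areas form a total set.

\emph{Step 3: this family is a group test.}

Suppose that the $D+1$ relations hold in a marked group $G$. By \eqref{fam2}, for each $j$ the four words $S_{i,j}$ have the same value $c_j\in G$. Let us show that $c_j$ is central. Take any index $\alpha$, say $\alpha\in P_i$. All rectangles of $\cB$ whose indices lie in two different sets of the partition belong to $\cB_0$, so they hold in $G$. Consequently:
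\begin{itemize}
\item[-] $\gamma_\alpha(\sqrt2)$ commutes with $\gamma_\beta(1)$ for all $\beta\in P_{i+1}$, hence with the value $c_j$ of $S_{i+1,j}$;
\item[-] $\gamma_\alpha(1)$ commutes with $\gamma_\beta(1)$ for all $\beta\in P_{i+2}$, hence with the value $c_j$ of $S_{i+2,j}$.
\end{itemize}
So $c_j$ commutes with $\gamma_\alpha(\R)$ for every $\alpha$, that is, $c_j\in Z(G)$.

It follows that all the squares $S_{i,j}$ hold in the marked group $G/Z(G)$. By \eqref{fam1} and \eqref{fam3}, the rest of $\cB$ and the relations $E_j$ hold there as well. By Step 1, $G/Z(G)$ is abelian. The areas of our $D+1$ relations form a total set, so Lemma \ref{LemArea} shows that $G$ is abelian.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThLimit}]
(i) It is enough to show that every loop $\ell$ with values in $U$ closes, since translating a loop does not change its return map. We insert $\ell$ at the initial time, as in the graph completions of \cite{BR88}. Take the constant control $u\equiv\ell(0)$, and let $y_p$ be the solution of
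\[
\dot y=f(t,y,\ell(0),v),\qquad y(a)=p .
\]
Clearly $y_{\xb}$ is a limit solution. For large $k$, set $u_k(t):=\ell(k(t-a))$ on $[a,a+1/k]$ and $u_k(t):=\ell(0)$ afterwards. The corresponding solutions $x_k$ are uniformly bounded, by linear growth and because all the $u_k$ have the same total variation. The map $\sigma\mapsto x_k(a+\sigma/k)$ solves \eqref{driftless} on $[0,1]$ with input $\ell$, up to an additive term $O(1/k)$. By Gronwall's lemma, $x_k(a+1/k)\to p:=h_\ell(\xb)$, and then $x_k(t)\to y_p(t)$ for every $t>a$. By dominated convergence, the map equal to $\xb$ at $t=a$ and to $y_p$ on $]a,b]$ is a limit solution too. Uniqueness gives $y_p=y_{\xb}$ on $]a,b]$. Letting $t\to a$ we obtain $h_\ell(\xb)=\xb$.

(ii) The set $U$ is a finite connected graph, whose first integral homology group is generated by at most $D$ polygonal loops. Use Lemma \ref{LemRot} to choose $\omega\neq0$ so that these loops close, and take the fields \eqref{rotfields}. The form $\sum_{\alpha<\beta}\omega_{\alpha\beta}u_\alpha\dd u_\beta$ has a primitive on each edge, and its periods on $U$ lie in $2\pi\Z$. It therefore has a continuous primitive $\vartheta:U\to\R/2\pi\Z$.

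Fix $\xb=(\bar z,\bar w)$ and let $u:[a,b]\to U$ be absolutely continuous. Formula \eqref{rotsol}, with initial time $a$, shows that $w(t)$ is obtained from $\bar w$ by a rotation through the angle
\[
\vartheta(u(t))-\vartheta(u(a))+\sum_{\alpha<\beta}\omega_{\alpha\beta}\Big(\frac{\bar z_\alpha}{\bar\rho}-u_\alpha(a)\Big)\big(u_\beta(t)-u_\beta(a)\big).
\]
Hence there is a continuous map $\Psi:U\times U\to\R^m\times\C$, independent of $u$, such that
\begin{equation}\label{Psi}
x(t)=\Psi(u(a),u(t)),\qquad t\in[a,b].
\end{equation}
Now let $u\in\cL^1([a,b];U)$. Passing to the limit at each time $\tau$, we see that every limit solution is given by \eqref{Psi}. This proves uniqueness.

For existence, fix $\tau$ and approximate $u$ in $L^1$ by $U$-valued step functions equal to $u(a)$ near $a$ and to $u(\tau)$ near $\tau$. Bridge their jumps by polygonal paths in $U$, on very short intervals that avoid $a$ and $\tau$. This yields absolutely continuous controls $u_k$ that agree with $u$ at $a$ and at $\tau$ and converge to $u$ in $L^1$. Since $\Psi$ is bounded and uniformly continuous, the map \eqref{Psi} is a limit solution.
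\end{proof}

\section{Concluding remarks}

The global commutativity hypothesis reduces to finitely many loops, which can be chosen before the system is known. Each loop must still be run from every initial state. If the fields depend also on $u$, the results apply to the extended fields on $\R^{n+m}$ considered in \cite{AR14}; the loops must then be run from every initial value of the control as well.

The threshold $360$ in Theorem \ref{ThExact} comes from the count in Step 1 of the proof and has not been optimized. For smaller $m$ we have not determined $N(m)$. In particular, Theorem \ref{ThBounds} gives $N(2)\in\{2,3\}$. Two coordinate rectangles never form a test, but we do not know whether two other loops, for instance two circles with suitable radii, can do so.

\begin{thebibliography}{99}

\bibitem{Ar46}
\textsc{R. Arens} (1946)
Topologies for homeomorphism groups,
{\em Amer. J. Math.}, \textbf{68}, 593--610.

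\bibitem{AR14}
\textsc{M.S. Aronna \& F. Rampazzo} (2014)
A note on systems with ordinary and impulsive controls,
{\em IMA J. Math. Control Inform.}, doi:10.1093/imamci/dnu033; arXiv:1312.7726.

\bibitem{AR15}
\textsc{M.S. Aronna \& F. Rampazzo} (2015)
$\cL^1$ limit solutions for control systems,
{\em J. Differential Equations}, \textbf{258} (3), 954--979.

\bibitem{BT77}
\textsc{C.A. Berenstein \& B.A. Taylor} (1977)
The ``three squares'' theorem for continuous functions,
{\em Arch. Rational Mech. Anal.}, \textbf{63}, 253--259.

\bibitem{BR88}
\textsc{A. Bressan \& F. Rampazzo} (1988)
On differential systems with vector-valued impulsive controls,
{\em Boll. Un. Mat. Ital. B (7)}, \textbf{2} (3), 641--656.

\bibitem{BR91}
\textsc{A. Bressan \& F. Rampazzo} (1991)
Impulsive control systems with commutative vector fields,
{\em J. Optim. Theory Appl.}, \textbf{71} (1), 67--83.

\bibitem{BST73}
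\textsc{L. Brown, B.M. Schreiber \& B.A. Taylor} (1973)
Spectral synthesis and the Pompeiu problem,
{\em Ann. Inst. Fourier}, \textbf{23} (3), 125--154.

\bibitem{CT22}
\textsc{M. Colombo \& R. Tione} (2020)
On the commutativity of flows of rough vector fields,
arXiv:2011.08133.

\bibitem{MS17}
\textsc{M. Motta \& C. Sartori} (2017)
$\cL^1$ limit solutions in impulsive control,
arXiv:1706.00229.

\bibitem{OS99}
\textsc{A.Yu. Olshanskii \& M.V. Sapir} (1999)
Quadratic isometric functions of the Heisenberg groups. A combinatorial proof,
{\em J. Math. Sci.}, \textbf{93}, 921--927.

\bibitem{RS07}
\textsc{F. Rampazzo \& H.J. Sussmann} (2007)
Commutators of flow maps of nonsmooth vector fields,
{\em J. Differential Equations}, \textbf{232}, 134--175.

\bibitem{SP13}
\textsc{C. de Seguins Pazzis} (2013)
On commuting matrices and exponentials,
{\em Proc. Amer. Math. Soc.}, \textbf{141}, 763--774; arXiv:1012.4420.

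\bibitem{We97}
\textsc{E.M.E. Wermuth} (1997)
A remark on commuting operator exponentials,
{\em Proc. Amer. Math. Soc.}, \textbf{125} (6), 1685--1688.

\bibitem{Yo13}
\textsc{R. Young} (2013)
Filling inequalities for nilpotent groups through approximations,
{\em Groups Geom. Dyn.}, \textbf{7}, 977--1011.

\end{thebibliography}

\end{document}
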